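# Decentralized Bayesian Learning over Graphs with Projected Posteriors: Which Variational Families Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized learning rule of Lalitha et al., each agent updates its posterior, projects it onto a tractable family and pools it with those of its neighbors. Their convergence theorem covers a finite parameter set $\Theta$ with the projection switched off. We analyze the rule with the projection on.

For an exponential family, learning is governed by the faces of the marginal polytope. If the parameters that each agent cannot tell from the truth form a face, the network learns exponentially fast, except with probability exponentially small in the batch size. If one agent's set is a minimal non-face, the whole network can converge to a wrong parameter with probability tending to one, even though every other agent would learn alone. It follows that the least dimension that handles all local ambiguities of size $k$ is exactly $\min(2k,|\Theta|-1)$, and that mean-field posteriors are reliable exactly for rectangular ambiguities. We also prove that no semialgebraic family of dimension below $|\Theta|-1$ is consistent for all identifiable models. This includes mixtures, Boltzmann machines and Bayesian networks.

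## 1 Introduction

Agents that cannot share raw data can still learn a common model by exchanging posteriors with their neighbors. An exact posterior has one entry per parameter value, which is usually too much to store or send. Lalitha et al. [1] therefore project each local posterior onto a family $\mathcal Q$. This step is what distinguishes their rule from earlier social learning rules, but their theorem assumes that $\mathcal Q$ contains every distribution.

The projection raises three difficulties. (i) *Nonlinearity:* log-posteriors no longer obey a linear recursion. (ii) *Persistence of errors:* each approximation becomes the next prior, and old data are gone. (iii) *Local ambiguity:* an agent must remain undecided among the parameters it cannot distinguish, and $\mathcal Q$ may be unable to express this.

**Contributions:** We work with a finite parameter set and a realizable model.

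(i) We prove exponential convergence of the projected rule on every strongly connected network under a face condition. The required batch size is explicit and does not involve the spectral gap (Theorem 1).

(ii) We prove a converse on every such network with at least two agents (Theorem 2).

(iii) We show that no semialgebraic family of less than full dimension admits an unconditional guarantee like that of [1] (Theorem 3).

(iv) We deduce exact conditions for a family to be reliable, and find the optimal dimension (Corollaries 1 and 2).

**Related Work:** The rule without projection is analyzed in [1, 2, 3] for finite parameter sets and in [4] for continuous ones. Compressed and partial sharing of beliefs [5, 6] shortens the messages, but each agent still stores a full belief vector. For a single learner, [7, 8] prove Bernstein–von Mises theorems for recursive Gaussian approximations in regular models, and [9] bounds regret when an approximation tracks the exact posterior. These results do not identify which families preserve learning.

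The link between faces and supports of exponential families is classical [10, 11]. Cyclic and neighborly polytopes are used to represent sparse distributions in [11, 12, 13], and the family in Example 2 comes from that work. The mode-seeking behavior of variational approximations is well known [14]. Failures of policy gradient methods with log-linear policies are studied in [15]. Our use of generic logarithmic directions comes from tropical geometry [16].

**Notation:** Vectors are functions on $\Theta$, and operations on them are entrywise. We write $p(A)=\sum_{\theta\in A}p(\theta)$, $A^c=\Theta\setminus A$, and $\|\cdot\|$ for the sup norm. The $(i,j)$ entry of $W^t$ is $W^t_{ij}$.

## 2 Problem Formulation

**The Model:** There are $N$ agents and a finite set $\Theta$ with $|\Theta|\ge2$. Agent $i$ draws inputs $X\sim\mathsf P_i$ and labels $Y\sim\ell_i(\cdot\mid\theta^*,X)$, where $\theta^*\in\Theta$ is unknown. All samples are independent. The agents share a strictly positive prior $q^{0}$.

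**Definition 1.** The *ambiguity set* of agent $i$ is
$$S_i=\{\theta:\ \ell_i(\cdot\mid\theta,X)=\ell_i(\cdot\mid\theta^*,X)\ \ \mathsf P_i\text{-a.s.}\}.$$

**Definition 2.** Let $V\subset\mathbb R^\Theta$ be a linear space containing the constants. The *exponential family* $\mathcal Q_V=\{q\propto q^0e^x:x\in V\}$ has dimension $\dim V-1$. A set $F\subset\Theta$ is a *face* if some $w_F\in V$ satisfies $w_F=0$ on $F$ and $w_F\ge1$ off $F$.

These sets correspond to the faces of the marginal polytope, and they include $\varnothing$ and $\Theta$. A *minimal non-face* is a non-face all of whose proper subsets are faces.

**Example 1 (Mean-field).** Let $\Theta=\Theta_1\times\dots\times\Theta_d$, and let $V$ consist of the sums $\sum_kx_k(\theta_k)$. For a product prior, $\mathcal Q_V$ is the family of positive product distributions. The faces are the rectangles $F_1\times\dots\times F_d$.

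**Example 2 (Moment curve).** Label $\Theta$ as $\{1,\dots,|\Theta|\}$ in any order, and let $V$ be the polynomials of degree at most $2k$. Every $F$ with $|F|\le k$ is a face, with $w_F(\theta)=\prod_{a\in F}(\theta-a)^2\le|\Theta|^{2k}$.

**The Communication Network:** A row-stochastic matrix $W$ gives the weight $W_{ij}$ that agent $i$ places on agent $j$.

### 2.1 Decentralized Learning Rule

The rule of [1] starts from $q_i^0=q^0$. In round $n$, agent $i$ does the following.

1. Draw a batch $(\mathbf X_i^n,\mathbf Y_i^n)$ of $M$ samples.
2. **Local update:** form $b_i^n\propto q_i^{n-1}\,\ell_i(\mathbf Y_i^n\mid\cdot,\mathbf X_i^n)$.
3. **Projection:** compute $p_i^n=\Pi(b_i^n)\in\arg\min_{\pi\in\mathcal Q}D_{\rm KL}(\pi\|b_i^n)$, breaking ties by a fixed measurable rule.
4. **Communication:** exchange $p_i^n$ with the neighbors.
5. **Consensus:** set $q_i^n\propto\prod_j(p_j^n)^{W_{ij}}$.

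The network *learns* if $q_i^n(\theta^*)\to1$ for every $i$. It *mislearns* if $q_i^n(\theta^*)\to0$ exponentially fast for every $i$.

**Remark 1.** For $\mathcal Q=\mathcal Q_V$, consensus averages the natural parameters. Each message, and the state kept between rounds, then consists of $\dim V-1$ real numbers.

## 3 Analytic Results: Learning and Mislearning

**Assumption 1.** $W$ is irreducible and has positive diagonal. Its stationary distribution is $v$.

**Assumption 2.** The truth is globally identifiable: $\bigcap_iS_i=\{\theta^*\}$.

**Assumption 3.** The likelihoods are bounded above and bounded away from zero.

Under these assumptions the unprojected rule learns almost surely at the rate $K(\Theta)=\min_{\theta\ne\theta^*}K(\theta)$ [1, 2], where
$$K(\theta)=M\sum_iv_i\,\mathbb E\,D_{\rm KL}\big(\ell_i(\cdot\mid\theta^*,X)\,\|\,\ell_i(\cdot\mid\theta,X)\big).$$

**Theorem 1.** *Let $\mathcal Q=\mathcal Q_V$ and let Assumptions 1–3 hold. Suppose each agent has a face $G_i\supset S_i$ on which $\log\ell_i(Y\mid\cdot,X)$ almost surely agrees with an element of $V$. Put $\kappa=\max(1,\max_i\|w_{G_i}\|)$ and*
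$$B_i=\min_{\theta\notin G_i}\ -\log\mathbb E\sqrt{\frac{\ell_i(Y\mid\theta,X)}{\ell_i(Y\mid\theta^*,X)}}\ \in(0,\infty],\qquad \Gamma=\min_iv_i\big(2MB_i-\log|\Theta|\big).$$
*Then, with probability at least $1-\delta$, where*
$$\delta=4\sqrt{\frac{\kappa|\Theta|}{q^0(\theta^*)}}\ \sum_{i=1}^N\frac{e^{-MB_i}}{v_i},$$
*every agent satisfies*
$$\limsup_{n\to\infty}\frac1n\log\big(1-q_i^n(\theta^*)\big)\le-\min\{K(\Theta),\Gamma\}.$$

**Remark 2.** If $\delta<1$, then $\Gamma>0$. The agents need not know the sets $G_i$. If $S_i$ is a face, we may take $G_i=S_i$, because the likelihood is constant there. A larger $G_i$ can also contain close rivals of $\theta^*$, which may then take arbitrarily many rounds to reject. The unprojected rate is retained whenever $K(\Theta)\le\Gamma$. Taking $V=\mathbb R^\Theta$ and $G_i=\Theta$ gives $\delta=0$ and recovers the rate in [1].

**Theorem 2.** *Let $\mathcal Q=\mathcal Q_V$, let $N\ge2$ and let Assumption 1 hold. Suppose that either*

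*(a) $S$ is a minimal non-face with $|S|\ge2$, or*

*(b) $V$ is the mean-field space and $S$ is not a rectangle.*

*Let $r$ be the number of faces contained in $S$ that have the largest prior mass among such faces. There is a model with binary labels, independent of $M$ and satisfying Assumptions 2–3, in which $S_1=S$, every other $S_j$ is the face $\{\theta^*\}$, and*
$$\limsup_{M\to\infty}\mathsf P(\text{the network mislearns})\ge1/r.$$
*If $r=1$, which holds for Lebesgue-almost every prior, this probability tends to one.*

**Remark 3.** By Theorem 1, each agent $j\ge2$ running the same projected rule alone would learn with probability tending to one. Agent 1 is correctly specified, and its data never favor any parameter in $S$ over the truth. Cooperation nevertheless misleads every agent. Treating a batch as a single sample gives the same failure with $M=1$.

The next theorem goes beyond exponential families. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. This covers every family whose probabilities are rational functions of finitely many parameters ranging over such a set. We also allow inexact projections.

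**Theorem 3.** *Let $\mathcal Q$ be a semialgebraic set of positive distributions with $\dim\mathcal Q<|\Theta|-1$, whose closure contains every point mass. Let $\Pi$ be any map into $\mathcal Q$ such that, for some constant $a\ge1$ and all positive distributions $b$,*
$$D_{\rm KL}(\Pi(b)\|b)\le a\inf_{\pi\in\mathcal Q}D_{\rm KL}(\pi\|b).$$
*For every positive prior and every $M$, there is a model with one agent and three labels, satisfying Assumptions 2–3, in which the rule mislearns with positive probability. For a suitable prior in $\mathcal Q$, this probability can be made arbitrarily close to one.*

**Remark 4.** If the closure misses a point mass, that parameter can never be learned. If it contains them all, a *single* projection of the exact posterior $b$ is always consistent, since its divergence from $b$ is at most $-a\log b(\theta^*)\to0$. The failure in Theorem 3 is therefore caused by reusing the approximation as a prior.

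The three theorems are proved in the supplementary material.

## 4 Consequences for Design

Let $\mathcal S$ be a collection of subsets of $\Theta$. We call $\mathcal Q_V$ *reliable for $\mathcal S$* if the probability of learning tends to one as $M\to\infty$, for every network and model that satisfy Assumptions 1–3 and have all $S_i\in\mathcal S$.

### 4.1 Effect of the Data Partition

**Corollary 1.** *If $\mathcal S$ is closed under taking subsets, then $\mathcal Q_V$ is reliable for $\mathcal S$ if and only if every member of $\mathcal S$ is a face. For any $\mathcal S$ containing the singletons, the mean-field family is reliable if and only if every member of $\mathcal S$ is a rectangle.*

*Proof.* Sufficiency is Theorem 1 with $G_i=S_i$. If a collection closed under subsets contains a non-face, it contains a minimal one. If that set is a singleton, its point mass lies outside the closure of $\mathcal Q_V$ by (2) below. Otherwise Theorem 2(a) applies. The mean-field converse is Theorem 2(b). ∎

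Mean-field posteriors thus suffice when each agent sees and identifies one block of coordinates, which is the finite analogue of the regression example in [1]. They can fail as soon as an agent learns only that two coordinates are equal. Lalitha et al. attribute poor accuracy on ambiguous partitions to a lack of global learnability. Theorem 2 gives a second mechanism, which operates even when the truth is globally identifiable.

### 4.2 Design of the Variational Family

**Corollary 2.** *For $k\ge1$, the least dimension of an exponential family that is reliable for all sets of size at most $k$ is $\min(2k,|\Theta|-1)$.*

*Proof.* Example 2 attains this dimension. For the lower bound we use Radon's argument. Let $m=\dim V-1<\min(2k,|\Theta|-1)$. Some nonzero vector $c$ supported on at most $m+2$ points is orthogonal to $V$. It takes both signs because $1\in V$, and one of its two sign classes, $F$, has at most $k$ points. If $F$ were a face, we would have $\langle c,w_F\rangle\ne0$. Now apply Corollary 1. ∎

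For the moment curve, let $G_i$ consist of $\theta^*$ and agent $i$'s $k-1$ nearest rivals. The likelihood condition in Theorem 1 then holds by polynomial interpolation. With a uniform prior, failure probability at most $\delta$ is guaranteed once
$$M\ge\frac{(k+1)\log|\Theta|+\log\big(4N/(\delta\min_iv_i)\big)}{\min_iB_i}.$$
The messages and the stored state consist of at most $2k$ real numbers, however large $\Theta$ is.

## 5 Conclusion

On a finite parameter set, the guarantee of [1] extends to no exponential or semialgebraic family of reduced dimension. It is replaced by a guarantee that holds when the family's faces match the agents' ambiguities, and dimension $2k$ is optimal for ambiguities of size $k$. Our bounds count real parameters and do not address the cost of computing the projection. Misspecified models, continuous parameter sets, and non-faces outside the two cases of Theorem 2 are not covered.

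---

# Supplementary Material

## S.1 Projection Step on Unnormalized Posteriors

For $p\ge0$ and $b>0$, let
$$D(p\|b)=\sum_\theta\Big(p(\theta)\log\frac{p(\theta)}{b(\theta)}-p(\theta)+b(\theta)\Big).$$
For a distribution $\pi$,
$$\min_{c>0}D(c\pi\|b)=b(\Theta)\big(1-e^{-D_{\rm KL}(\pi\|b/b(\Theta))}\big).$$
We may therefore drop all normalizations and take $p_i^n$ to be the optimal multiple of the projection. It minimizes $D(\cdot\|b_i^n)$ over the cone $\mathcal C$ of positive multiples of $\mathcal Q$. In Theorem 3 it does so within the factor $a$, because $1-e^{-ax}\le a(1-e^{-x})$. Each likelihood may be multiplied by any positive constant.

Applying $\log x\le x-1$ to $x=\sqrt{b/p}$ gives
$$\sum_\theta\big(\sqrt{p(\theta)}-\sqrt{b(\theta)}\big)^2\le D(p\|b).\tag{1}$$
For $\mathcal Q_V$ the cone is $\mathcal C=\{q^0e^x:x\in V\}$, which the consensus step preserves. Its closure is [10, 11]
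$$\overline{\mathcal C}=\{q\mathbf 1_F:\ q\in\mathcal C,\ F\text{ a face}\}.\tag{2}$$

**Lemma 1.** *Let $\mathcal Q=\mathcal Q_V$ and $b>0$. The minimum of $D(\cdot\|b)$ over $\mathcal C$ is attained, and every minimizer $p$ has the following properties.*

*(a) $\langle w,p\rangle\le\langle w,b\rangle$ for every nonnegative $w\in V$.*

*(b) If $b$ agrees on a face $F$ with an element of $\mathcal C$, then $D(p\|b)\le b(F^c)$.*

*(c) If $b=qe^{-f}$ with $q\in\mathcal C$, then $\log(p/q)=-P_pf$, where $P_p$ is the orthogonal projection onto $V$ in $L^2(p)$. There is $\chi\ge1$, depending only on $V$, such that $\|P_pg\|\le\chi\|g\|$ for all $g$.*

*Proof.* By continuity and coercivity there is a minimizer $q\mathbf 1_F$ in $\overline{\mathcal C}$. If $F\ne\Theta$, then $qe^{-tw_F}$ is strictly better for large $t$. So the minimum is attained in $\mathcal C$, and any minimizer satisfies
$$\sum_\theta x(\theta)\,p(\theta)\log\frac{p(\theta)}{b(\theta)}=0\qquad(x\in V).\tag{3}$$
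Part (a) follows from (3) and $p\log(p/b)\ge p-b$. For (b), compare $p$ with $b\mathbf 1_F\in\overline{\mathcal C}$. The identity in (c) restates (3).

For the bound in (c), let the columns of $X$ be a basis of $V$. By Cramer's rule and the Cauchy–Binet formula, $P_pg$ is a convex combination of the interpolants $XX_J^{-1}g_J$, where $J$ ranges over the row sets with $X_J$ invertible [17]. The weights are proportional to $\det(X_J)^2\prod_{\theta\in J}p(\theta)$. There are finitely many such $J$. ∎

We also use the maximal ergodic inequality: for i.i.d. $\zeta_k\ge0$ and $\lambda>0$,
$$\mathsf P\Big(\sum_{k\le n}\zeta_k>\lambda n\text{ for some }n\Big)\le\frac{\mathbb E\zeta_1}{\lambda}.\tag{4}$$

## S.2 Proof of Theorem 1

Write $b_j^n=q_j^{n-1}\lambda_j^n$, where $\lambda_j^n$ is the batch likelihood divided by its value at $\theta^*$. Then $\mathbb E\lambda_j^n(\theta)=1$ for every $\theta$. Put $D_i^n=D(p_i^n\|b_i^n)$ and $\beta_i=\sqrt{|\Theta|}\,e^{-MB_i}$. We may assume $\delta<1$, so that $\beta_i<1/e$.

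**Step 1: The projection errors are summable.** If $G_i=\Theta$, then $D_i^n=0$. Otherwise let $w=w_{G_i}$. Lemma 1(b) gives $D_i^n\le\langle w,b_i^n\rangle$.

For every agent $j$, define
$$Z_j^n=\frac{\langle w,b_j^n\rangle}{\langle w,q_j^{n-1}\rangle}=\sum_{\theta\notin G_i}y(\theta)\lambda_j^n(\theta),$$
where the probability vector $y$ is determined by earlier rounds. Conditionally on those rounds, $\mathbb E\sqrt{Z_j^n}\le1$ by Jensen's inequality. For $j=i$ we have the stronger bound
$$\mathbb E\sqrt{Z_i^n}\le\sum_{\theta\notin G_i}\sqrt{y(\theta)}\,e^{-MB_i}\le\beta_i.$$

Hölder's inequality and Lemma 1(a) give $\langle w,q_j^n\rangle\le\prod_l\langle w,b_l^n\rangle^{W_{jl}}$. Iterating,
$$\langle w,b_i^n\rangle\le\kappa\prod_{k=1}^n\prod_j(Z_j^k)^{W^{n-k}_{ij}}.$$
The exponents in each round sum to one. Applying conditional Hölder's inequality one round at a time yields
$$\mathbb E\sqrt{D_i^n}\le\sqrt\kappa\,\beta_i^{\,g_{ii}},\qquad g_{ji}:=\sum_{t=0}^{n-1}W^t_{ji}.$$

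The number $g_{ji}$ counts the expected visits to $i$ of the Markov chain $W$ started at $j$. Stopping at the first visit shows that $g_{ji}\le g_{ii}$. Since $\sum_jv_jg_{ji}=nv_i$, we get $g_{ii}\ge\max(1,nv_i)$. Hence
$$\sum_{n\ge1}\mathbb E\sqrt{D_i^n}\le\sqrt\kappa\int_0^\infty\beta_i^{\max(1,xv_i)}\,dx\le\frac{2\sqrt\kappa\,\beta_i}{v_i}.\tag{5}$$
Markov's inequality and the Borel–Cantelli lemma also give, almost surely,
$$\limsup_n\tfrac1n\log D_i^n\le2v_i\log\beta_i\le-\Gamma.\tag{6}$$

**Step 2: The truth keeps its weight.** The local update does not change the weight of $\theta^*$. By (1), the projection lowers its square root by at most $\sqrt{D_i^n}$. Consensus does not lower its minimum over the agents.

By (5) and Markov's inequality, $\sum_{i,n}\sqrt{D_i^n}\le\frac12\sqrt{q^0(\theta^*)}$ with probability at least $1-\delta$. On this event,
$$q_i^n(\theta^*)\ge q^0(\theta^*)/4\qquad\text{for all }i,n.\tag{7}$$

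**Step 3: The other weights decay.** Fix $\theta\ne\theta^*$. Let $e_i^n$ be the value that $b_i^n(\theta)$ would have on the same data without projections:
$$\log e_i^n=\log q^0(\theta)+\sum_{k\le n}\sum_jW_{ij}^{n-k}\log\lambda_j^k(\theta).$$
The log-ratios are bounded and $\sum_t|W^t_{ij}-v_j|<\infty$. The strong law therefore gives $\log e_i^n=-nK(\theta)+o(n)$ almost surely.

Fix $0<\Gamma'<\Gamma$. Put $\phi_n=e^{-\Gamma'n}$ and $\epsilon_n=\max_i\sqrt{D_i^n/\phi_n}$. By (6), $\sum_n\epsilon_n<\infty$. By (1),
$$p_i^n(\theta)\le(1+\epsilon_n)^2\max\{b_i^n(\theta),\phi_n\}.$$
Let $\rho_n=\max_i\log(p_i^n(\theta)/e_i^n)$, with $\rho_0=0$. Consensus and the local update give $\log(b_i^n(\theta)/e_i^n)\le\rho_{n-1}$, so
$$\rho_n\le\max\Big\{\rho_{n-1},\ \max_i\log(\phi_n/e_i^n)\Big\}+2\epsilon_n.$$
It follows that $\rho_n\le n(K(\theta)-\Gamma')_++o(n)$, and hence
$$\log p_i^n(\theta)\le-n\min\{K(\theta),\Gamma'\}+o(n).$$
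The same bound holds for $q_i^n(\theta)$. Normalize using (7), and let $\Gamma'\uparrow\Gamma$. ∎

## S.3 Proof of Theorem 2

Agent 1's first projection discards part of $S$, and we place the truth in the discarded part. We then show that the other agents' evidence against third parameters pushes the truth down further.

There are no inputs. Write $b_j^n=q_j^{n-1}e^{-f_j^n}$ and $\xi_j^n=f_j^n-\mathbb Ef_j^n$. Asymptotic notation refers to $M\to\infty$. For a nonempty proper face $F$, put
$$U_F(q)=\log\langle w_F,q\rangle,\qquad A_F(q)=\max_{\theta\in F}|\log q(\theta)|.$$
Both are convex in $\log q$, so their values after consensus are at most the $W$-averages of their values before it.

**Step 1: The first projection selects a face.** Let $\ell_1(1\mid\theta)$ be $1/2$ on $S$ and $1/4$ off $S$. The law of agent 1's data is then the same for every choice of $\theta^*\in S$. Normalize so that $f_1^n=0$ on $S$. Then $\mathbb Ef_1^n=\gamma M\mathbf 1_{S^c}$ with $\gamma=\frac12\log\frac43$.

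Suppose $\|\xi_1^1\|\le M^{3/4}$, which has probability $1-o(1)$. Write $p=p_1^1$, and let $F_0$ be a heaviest face in $S$. Lemma 1(b) gives
$$D(p\|b_1^1)\le q^0(S\setminus F_0)+o(1).$$
So $p$ is bounded, and every limit point $p_\infty$ vanishes off $S$. By (2), the support of $p_\infty$ is a face $F\subset S$. Keeping only the terms of $D$ indexed by $S$ gives
$$q^0(S\setminus F)+D(p_\infty|_F\,\|\,q^0|_F)\le q^0(S\setminus F_0).$$
Thus $F$ is also a heaviest face, and $p_\infty=q^0\mathbf 1_F$.

By the pigeonhole principle, there is one heaviest face $F$ such that
$$p=q^0\mathbf 1_F+o(1)\tag{8}$$
with probability at least $1/r-o(1)$ along a subsequence of $M$. If $r=1$, no subsequence is needed. Fix this $F$ and work on this event.

**Step 2: Choice of the truth.** Choose $\theta^*\in S\setminus F$. There is a nonempty face $G\subset F$ for which $G\cup\{\theta^*\}$ is a minimal non-face:

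- In case (a), take $G=F=S\setminus\{\theta^*\}$.
- In case (b), choose a coordinate $k$ with $\theta^*_k\notin F_k$. If every point of $F$ differed from $\theta^*$ only in coordinate $k$, then $F\cup\{\theta^*\}$ would be a heavier rectangle in $S$. So some $g\in F$ differs from $\theta^*$ in at least two coordinates. Take $G=\{g\}$.

By Lemma 2 below, there are $\beta_\theta\ge0$ and $c_g>0$ such that, for all $x\in V$,
$$x(\theta^*)=\sum_{\theta\notin G\cup\{\theta^*\}}\beta_\theta x(\theta)-\sum_{g\in G}c_gx(g).\tag{9}$$
Put $s=\sum_gc_g>0$. Taking $x=1$ shows that $\sum_\theta\beta_\theta=1+s$.

We claim that $p(F^c)=O(p(S^c))$. Let $x=\log(p/q^0)$. By (8), $x$ is bounded above on $\Theta$ and bounded below on $F$. In case (a), (9) gives $p(\theta^*)=O(p(S^c)^{1+s})$, which proves the claim.

In case (b), take $\theta\notin F$ and a coordinate $k$ with $\theta_k\notin F_k$. By maximality of $F$, some $\theta'\notin S$ has $\theta'_k=\theta_k$ and $\theta'_l\in F_l$ for all $l\neq k$. For each $l\ne k$, the difference $x_l(\theta_l)-x_l(\theta'_l)$ is the change in $x$ caused by altering one coordinate of a point of $F$, so it is bounded above. Hence $p(\theta)=O(p(\theta'))$, which proves the claim.

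Now apply (3) to $w_F$, and let $u=\langle w_F,p\rangle$. The log-sum inequality and the claim give
$$0=\sum_\theta w_F\,p\,\big(\log(p/q^0)+f_1^1\big)\ge u\log\frac{u}{\langle w_F,q^0\rangle}+cMu$$
for a constant $c>0$. Therefore
$$U_F(p_1^1)\le-cM+O(1),\qquad A_F(p_1^1)=O(1).\tag{10}$$

**Step 3: The other agents.** By Assumption 1, there is $\mu>0$ with $W^n_{11}\ge\mu$ for all $n$, and $W^n_{i1}\ge\mu$ for all $i$ and all $n\ge N$. Also $\omega:=1-\max_iW_{i1}>0$, and $W^t_{i1}\le1-\omega$ for all $t\ge1$. Put $w=w_G$ and
$$C_1=\chi(\|w\|+2),\qquad C_2=C_1N+1,\qquad L=C_2+4+3/s.$$
Choose an integer $T$ with $\omega(T-N)\ge L+C_2+1$. Then choose $\varepsilon>0$ with $10C_1T\varepsilon\le c\mu$, and write $h=\varepsilon M$.

For $j\ge2$, let $\ell_j(1\mid\theta^*)=1/2$. For $\theta\ne\theta^*$, choose $\ell_j(1\mid\theta)\in(0,1/2)$ so that
$$D_{\rm KL}\big(\ell_j(\cdot\mid\theta^*)\,\|\,\ell_j(\cdot\mid\theta)\big)=\varepsilon(1+w(\theta)).$$
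Then $S_j=\{\theta^*\}$. These likelihoods are constant on $G$, so we normalize to have $f_j^n=0$ on $G$. This gives
$$f_j^n=hw-h(1+w(\theta^*))\mathbf 1_{\{\theta^*\}}+\xi_j^n\qquad(j\ge2).\tag{11}$$

Let $\zeta_n=\max_{1\le j\le N}\|\xi_j^n\|$. Since $\mathbb E\zeta_1=O(\sqrt M)$, inequality (4) shows that, with probability $1-o(1)$,
$$\sum_{k\le n}\zeta_k\le nM^{3/4}\qquad\text{for all }n.\tag{12}$$
We show that (10) and (12) force mislearning when $M$ is large.

**Step 4: Rounds up to $T$.** By Lemma 1(c), the update and projection at an agent $j\ge2$ change each log-weight by at most $C_1h$. At agent 1 we have $f_1^n\ge0$, so by Lemma 1(a) they do not increase $U_F$. Starting from (10), we obtain
$$U_F(q_i^n)\le-cMW^n_{i1}+C_1hn+O(1).$$
In particular, for $1\le n\le T$,
$$U_F(q_i^n)\le-0.9\,c\mu M+O(1)\qquad\text{if }i=1\text{ or }n\ge N.\tag{13}$$
By induction we also have, for all $i$ and all $n\le T$,
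$$A_F(q_i^n)\le C_1hn+O(1)\le0.1\,c\mu M+O(1).\tag{14}$$
Indeed, $f_1^n=0$ on $F$. So for $n\ge2$, Lemma 1(b), (1), and the bounds (13)–(14) for round $n-1$ show that agent 1 changes its log-weights on $F$ by $o(1)$.

Next let $j\ge2$, $N<n\le T$, $p=p_j^n$ and $\theta\in F$. Since $P_p$ is a contraction in $L^2(p)$,
$$|P_p\mathbf 1_{\{\theta^*\}}(\theta)|^2\le\frac{p(\theta^*)}{p(\theta)}\le e^{-0.8c\mu M+2C_1h+O(1)}=o(1).$$
By Lemma 1(c) and (11), agent $j$ therefore adds $-hw+o(M)$ to its log-weights on $F$. Summing over rounds gives, for $\theta\in F$,
$$\log q_i^T(\theta)=\sum_jW_{ij}^{T-N}\log q_j^N(\theta)-hw(\theta)\sum_{t=1}^{T-N}(1-W^t_{i1})+o(M).$$
On $G$ this has absolute value at most $C_2h$. On $F\setminus G$ it is at most $-(L+1)h$. Off $F$, (13) gives $\log q_i^T\le-9C_1Th+O(1)$. Hence
$$U_G(q_i^T)\le-Lh,\qquad A_G(q_i^T)\le C_2h.\tag{15}$$

**Step 5: All later rounds.** For $n\ge T$, define
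$$\sigma_n=-Lh-\tfrac\omega2h(n-T)+\sum_{T<k\le n}\zeta_k.$$
By (12), $\sigma_n\le-(L-1)h-\frac\omega4h(n-T)$. We prove by induction that, for all $i$,
$$U_G(q_i^n)\le\sigma_n,\qquad A_G(q_i^n)\le(C_2+1)h.\tag{16}$$
The case $n=T$ follows from (15).

Assume (16) up to round $n$. Applying (9) to $\log(q_i^n/q^0)$ gives
$$\log q_i^n(\theta^*)\le(1+s)\sigma_n+s(C_2+1)h+O(1)\le\sigma_n-3h+O(1),$$
uniformly in $n$. For $j\ge2$, (11) then yields
$$\langle w,b_j^{n+1}\rangle\le e^{\sigma_n+\zeta_{n+1}}\big(e^{-h}+O(e^{-2h})\big)\le e^{\sigma_n+\zeta_{n+1}-h/2}.$$
For agent 1, $\langle w,b_1^{n+1}\rangle\le e^{\sigma_n+\zeta_{n+1}}$. The projection preserves these bounds by Lemma 1(a). Every row of $W$ gives total weight at least $\omega$ to the agents $j\ge2$, so $U_G(q_i^{n+1})\le\sigma_{n+1}$.

On $G$ we have $b_j^{n+1}=q_j^n$. Thus, for every $j$ and every $g\in G$,
$$\frac{b_j^{n+1}(G^c)}{b_j^{n+1}(g)}\le e^{\sigma_{n+1}+(C_2+2)h}\le e^{-h-\frac\omega4h(n+1-T)}.$$
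By Lemma 1(b) and (1), the projection changes the log-weight of $g$ by at most a constant times the square root of this bound. These changes sum to $o(1)$ over all rounds. Together with (15), this completes the induction.

By (16), the normalized weight of $\theta^*$ is at most $e^{\sigma_n+(C_2+1)h}$, which tends to zero exponentially. ∎

**Lemma 2.** *If $E$ is a minimal non-face, there are $c>0$ on $E$ and $\beta\ge0$ on $E^c$ such that $\sum_Ecx=\sum_{E^c}\beta x$ for all $x\in V$.*

*Proof.* The space $\{x|_{E^c}:x\in V,\ x|_E=0\}$ contains no strictly positive vector. By Gordan's alternative, it is orthogonal to some nonzero $\beta\ge0$. So on $V$ the functional $\sum_{E^c}\beta x$ depends only on $x|_E$, and it equals $\sum_Ecx$ for some $c$. Taking $x=w_{E\setminus\{\theta\}}$ shows that $c(\theta)>0$. ∎

## S.4 Proof of Theorem 3

We find a maximal set of parameters whose weights $\mathcal Q$ can adjust freely while all other weights stay negligible. A further parameter cannot approach this set without bringing others with it. We make that parameter the truth and let the data reject the others.

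Let $\mathcal K$ be the closure of $\mathcal C$. It is semialgebraic of dimension less than $|\Theta|$, so it has empty interior. We use the Tarski–Seidenberg theorem and the basic dimension theory of semialgebraic sets [18].

For $z\in\mathbb R^d$, define the box
$$\mathcal B_t(z,\eta)=\{y\in\mathbb R_{>0}^d:\ \|\log y-tz\|\le\eta t\}.$$
A statement holds *along $z$* if, for some $\eta>0$, it holds throughout $\mathcal B_t(z,\eta)$ for all large $t$. It then holds along all nearby directions. Call $z$ *generic* if its coordinates are linearly independent over $\mathbb Q$.

**Step 1: A maximal free set.** For $\varnothing\ne A\subset Z\subset\Theta$, define the semialgebraic set
$$Y(A,Z)=\{(y,\tau)>0:\ \exists p\in\mathcal K,\ \ p|_A=y,\ \ p(A^c)\le\tau,\ \ p(Z^c)=0\}.$$
Call $A$ *free* if $(y,\tau)\in Y(A,\Theta)$ along some $z=(u,s)\in\mathbb R^A\times\mathbb R$ with $s<\min u$.

Singletons are free by hypothesis, and $\Theta$ is not free because $\mathcal K$ has empty interior. Fix a maximal free set $A$ with a generic witness $z=(u,s)$. Choose $\theta^*\notin A$, and let $R=A^c\setminus\{\theta^*\}$. Define the semialgebraic function
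$$\psi(y,\tau)=\inf\{p(R)/\tau:\ p\in\mathcal K,\ p|_A=y,\ p(\theta^*)=\tau\},\qquad\inf\varnothing=\infty.$$
If $\psi\le e^{-ct}$ along $z$ for some $c>0$, then $A\cup\{\theta^*\}$ is free, with witness $(u,s,s-c/2)$ and any sufficiently small $\eta<c/4$. This contradicts maximality. By Lemma 3(b) below, $\psi\ge c$ along $z$ for some $c\in(0,1)$.

Using Lemma 3(a), fix $\eta>0$ with $s+3\eta<\min u$ such that the boxes $\mathcal B_t=\mathcal B_t(z,\eta)$ have two properties.

- **(P1)** For all large $t$: if $p\in\mathcal K$ and $(p|_A,p(\theta^*))\in\mathcal B_t$, then $p(R)\ge c\,p(\theta^*)$.
- **(P2)** Each $Y(A,Z)$ either contains $\mathcal B_t$ for all large $t$ or is disjoint from $\mathcal B_t$ for all large $t$.

**Step 2: A trapping region.** For a constant $H>0$ to be chosen, let
$$f^\circ=-u\ \text{ on }A,\qquad f^\circ(\theta^*)=-\max u-1,\qquad f^\circ=H-s\ \text{ on }R.$$
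The unique minimizer of $f^\circ$ is $\theta^*$. Put $\gamma=\max u+1-s$.

Let $f_1,f_2,\dots$ be any losses with
$$\Xi_n:=\sum_{k\le n}\|f_k-f^\circ\|\le\eta n/4\qquad\text{for all }n.\tag{17}$$
Set $t_n=t_0+n$ and $\tau_n=e^{st_n+\Xi_n}$. The constant $t_0$ is chosen last, and "large" below refers to this choice. Since $A$ is free and $\mathcal C$ is dense in $\mathcal K$, there is $\bar q\in\mathcal C$ with $\|\log\bar q|_A-t_0u\|\le1$ and $\bar q(A^c)\le\tau_0$.

Let $q_0=\bar q$, and let $q_n$ be the projection of $q_{n-1}e^{-f_n}$. We prove by induction that
$$\|\log q_n|_A-t_nu\|\le\Xi_n+2,\qquad q_n(A^c)\le\tau_n.\tag{18}$$
Assume (18) before round $n$. Write $t=t_n$, $q=q_{n-1}$ and $b=qe^{-f_n}$. Then $\|\log b|_A-tu\|\le\Xi_n+2$, and
$$b(R)\le e^{-H}\tau_n,\qquad b(\theta^*)\le e^{\gamma}\tau_n,\qquad\min_Ab\ge e^{2\eta t}\tau_n.\tag{19}$$

*The projection error is of order $\tau_n$.* Some entries of $b$ may be extremely small, so we need a comparison point that avoids them. The Łojasiewicz inequality [18] says that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\rho$ for some $C$ and some $\rho\in(0,1]$. Hence, for every nonempty $Z$, each $\pi\in\overline{\mathcal Q}$ lies within $\ell^1$-distance $C\pi(Z^c)^\rho$ of a point of $\overline{\mathcal Q}$ supported in $Z$.

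Take $Z=\{\theta:q(\theta)\ge e^{-\Lambda t}\}$. Both $|\log q(\Theta)|$ and $|\log\tau_{n-1}|$ are $O(t)$. So for a large constant $\Lambda$ we have $A\subset Z$, and there is $p'\in\mathcal K$ supported in $Z$ with
$$\|p'-q\|_1\le C\,q(\Theta)^{1-\rho}\big(|\Theta|e^{-\Lambda t}\big)^\rho\le\tau_{n-1}.$$
Then $(p'|_A,2\tau_{n-1})\in Y(A,Z)\cap\mathcal B_{t-1}$. By (P2), $Y(A,Z)$ contains $\mathcal B_t$, and in particular the point $(b|_A,e^{(s-\eta)t})$. This gives $p''\in\mathcal K$ supported in $Z$, with $p''|_A=b|_A$ and $p''(A^c)\le e^{-\eta t}\tau_n$.

On $Z$ we have $\log(p''/b)\le C't$ for a constant $C'$. Therefore
$$D(p''\|b)\le b(A^c)+C'te^{-\eta t}\tau_n\le(e^\gamma+2)\tau_n,$$
and so
$$D(q_n\|b)\le D_0\tau_n,\qquad D_0:=a(e^\gamma+2).\tag{20}$$
The constant $D_0$ does not depend on $H$.

*The weights on $A$ are tracked.* By (1), (19) and (20),
$$\|\log(q_n/b)|_A\|\le4\sqrt{D_0}\,e^{-\eta t}.$$
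For large $t_0$ these errors sum to at most one over all rounds. This proves the first part of (18).

*The truth stays below $\tau_n$.* If $q_n(R)\ge e^{-H/2}\tau_n$, the log-sum inequality with (19) and (20) gives $(H/2-1)\,q_n(R)\le D_0\tau_n$. So we can fix $H$, depending only on $c$ and $D_0$, such that $q_n(R)<c\tau_n/2$ in all cases.

By (1), $q_n(\theta^*)\le(e^{\gamma/2}+\sqrt{D_0})^2\tau_n$. If also $q_n(\theta^*)\ge\tau_n/2$, then $(q_n|_A,q_n(\theta^*))\in\mathcal B_t$, and (P1) gives $q_n(R)\ge c\tau_n/2$. This is a contradiction. Hence $q_n(A^c)\le\tau_n$, which completes the induction.

By (18), the normalized weight of $\theta^*$ is at most $e^{-2\eta t_n}$ for all $n$.

**Step 3: A realizable model.** For $\varepsilon\in(0,1/2)$, define
$$\ell(0\mid\theta)=(1-\varepsilon)\,e^{-(f^\circ(\theta)-f^\circ(\theta^*))/M},\qquad \ell(2\mid\theta)=\frac\varepsilon2\left(\frac{\bar q(\theta)/q^0(\theta)}{\max(\bar q/q^0)}\right)^{1/M},$$
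and give label 1 the remaining probability, which is at least $\varepsilon/2$. Assumption 3 holds. Assumption 2 holds because $\theta^*$ uniquely maximizes $\ell(0\mid\cdot)$.

With positive probability the first batch consists entirely of 2s. The posterior is then proportional to $\bar q$, and $\Pi$ leaves it unchanged.

Any later batch consisting entirely of 0s has loss $f^\circ$, up to an additive constant. The other batches have total probability at most $M\varepsilon$. Their losses lie within $C''+M\log(1/\varepsilon)$ of $f^\circ$, where $C''$ does not depend on $\varepsilon$. Thus $\mathbb E\|f_n-f^\circ\|\to0$ as $\varepsilon\to0$. By (4), the later batches satisfy (17) with probability tending to one.

For small $\varepsilon$, Step 2 therefore gives mislearning with positive probability. If the prior is proportional to $\bar q$, the special first batch is unnecessary, and the probability of mislearning tends to one as $\varepsilon\to0$. ∎

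**Lemma 3.** *Let $z\in\mathbb R^d$ be generic.*

*(a) For a semialgebraic set $Y$, either $y\in Y$ along $z$ or $y\notin Y$ along $z$.*

*(b) For a semialgebraic function $\psi:\mathbb R^d_{>0}\to[0,\infty]$, there is $c>0$ such that either $\psi\ge c$ along $z$ or $\psi\le e^{-ct}$ along $z$.*

*Proof.* By genericity, a nonzero polynomial has a unique monomial $y^\alpha$ maximizing $\langle\alpha,z\rangle$. Along $z$, the polynomial equals $1+o(1)$ times that term and so has constant sign. Applying this to the finitely many polynomials defining $Y$ proves (a).

For (b), the graph of $\psi$ over $\{0<\psi<\infty\}$ has dimension at most $d$. It therefore satisfies a nontrivial polynomial equation $\sum_ja_j(y)\psi^j=0$. At each point, the two terms of largest absolute value are within a bounded factor of each other. Along $z$, each nonzero $a_j$ is comparable to a monomial. So at each such point, $\psi$ is within a bounded factor of $y^\alpha$ for one of finitely many $\alpha\in\mathbb Q^d$.

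Each of these exponents satisfies $\alpha=0$ or $\langle\alpha,z\rangle\ne0$. Hence, for small $c$ and $\eta$ and large $t$, every point of $\mathcal B_t(z,\eta)$ has $\psi\ge c$ or $\psi\le e^{-ct}$. This also holds where $\psi\in\{0,\infty\}$. Now apply (a) to the set $\{\psi\ge c\}$. ∎
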